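# Effort, Cutoffs, and Complexity: Procrastination with More than Two Effort Levels

Claude

*Autonomous unpublished manuscript*

**Abstract**

A student does not know how much effort success requires, and she may fail through bad luck even when she works hard enough. Deimen and Wirtz show that with two effort levels her optimal policy is a single linear cutoff in beliefs. We show that two levels is the limit. With three levels, no finite list of linear cutoffs is optimal, for any admissible discount factor, costs, and positive probability of bad luck. For almost all parameters, there is a line of beliefs along which the student alternates infinitely often between working and procrastinating as her control belief rises. When the number of levels is part of the input, deciding whether she should work today is NP-hard, for every fixed rational discount factor and probability of bad luck in $(0,1)$. All results concern exact optimality.

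**JEL:** D83, D81, C61, C63

**Keywords:** correlated bandit, cutoff rule, procrastination, control belief, computational complexity.

## 1 Introduction

A student who has just failed an exam must decide how hard to work for the next one. Perhaps she did too little, perhaps she was unlucky, and perhaps no amount of work would have helped. Her next choice determines both her chance of passing and which of these explanations she can test.

Deimen and Wirtz (2020, 2022) solve this problem when effort is either low or high. The two arms of their bandit are correlated, and the student may switch between them many times. Even so, comparing two pivotal plans yields the whole optimal policy, which is one linear inequality in beliefs. From it they derive clear comparative statics. In particular, a student who is more convinced that effort is decisive procrastinates less.

We ask how far this characterization extends. We keep their payoffs, discounting, and noise, and we add effort levels. The student is uncertain about the least effort with which she can succeed. We obtain three results.

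First, one additional level rules out a description by linear cutoffs. For every admissible choice of parameters, no policy based on finitely many linear inequalities is optimal (Proposition 1). Since the payoff of a plan is linear in the belief, no finite collection of pivotal plans determines the optimal policy.

Second, for almost all parameters the comparative statics reverse infinitely often (Proposition 2). Fix suitable probabilities that low effort is enough and that medium effort is what is required. Now move probability from "nothing helps" to "high effort is required". As her control belief rises in this way, the student alternates infinitely many times between working at once and putting work off. Polynomial cutoffs therefore fail as well.

Third, with many levels the optimal response to failure can solve the subset sum problem (Proposition 3). For any fixed rational discount factor and probability of bad luck, it is NP-hard to decide whether the student should work in the first period. With $3n+1$ levels and suitable costs, this decision reverses at least $2^n-1$ times as her confidence rises.

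The problem is a bandit in the tradition of Rothschild (1974). Correlation takes it outside the index theorem of Gittins (1979). Besides Deimen and Wirtz, Camargo (2007) and Klein and Rady (2011) obtain cutoff results for particular forms of correlation between two arms. Wu (2026) uses interchange arguments to solve a problem with many ex ante identical approaches that share an unknown difficulty. Our results show that such tractability can be lost even when the arms are totally ordered.

Learning an unknown threshold without noise is studied by Aghion, Bolton, Harris and Jullien (1991). Work on noisy binary search, such as Karp and Kleinberg (2007) and Gretta and Price (2023), bounds the number of queries needed to locate a threshold. We study the exact Bayesian policy with costs and discounting.

General partially observed decision problems are known to be difficult. Sondik (1978) needs an additional condition to obtain finitely many linear pieces, and Papadimitriou and Tsitsiklis (1987) and Madani, Hanks and Condon (2003) prove hardness and undecidability. Hyafil and Rivest (1976) prove hardness with a fixed hidden state and arbitrary tests. These reductions are free to design the transitions or the signals. Here the state never changes, the tests are nested, and a single given number governs all noise. Our reduction encodes subset sum in a quadratic function of binary choices, a device familiar from scheduling and half-product minimization (Badics and Boros, 1998). The new step is to generate that function from effort costs and a prior alone.

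Section 2 sets out the model and Section 3 gives a numerical example. Section 4 contains the general results, and Section 5 concludes. Proofs are collected in the Appendix.

## 2 Model

In each period $t=0,1,\dots$, a student chooses an effort level $k_t\in\{0,\dots,K\}$. A fixed unknown state $\theta\in\{0,\dots,K,\infty\}$ is the effort that success requires. If $k_t<\theta$, she fails. If $k_t\ge\theta$, she succeeds with probability $q:=1-\varepsilon$, independently across periods. She observes the outcome, earns 1 for a success, and pays $c_{k_t}$. The discount factor is $\delta$. Parameters are *admissible* if

$$\delta,\varepsilon\in(0,1),\qquad 0=c_0<c_1<\dots<c_K<q,$$

and we assume this throughout.

A *plan* $\pi$ assigns an effort level to each finite sequence of successes and failures. We represent beliefs by nonnegative weights $w$, which need not sum to one. The student maximizes

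$$U(\pi,w)=\sum_\theta w_\theta\,\mathbb E_\theta\sum_{t\ge0}\delta^t\big(q\,\mathbf 1\{k_t\ge\theta\}-c_{k_t}\big).$$

A maximum exists by compactness. A failure at level $k$ multiplies the weights of states $\theta\le k$ by $\varepsilon$ and leaves the others unchanged. A success multiplies these weights by $q$ and sets the others to zero.

Write $p$ for the normalized belief. Following Deimen and Wirtz, we call $p_0$ the student's *confidence* and $p_1+\dots+p_K$ her *control belief*. Her *procrastination* is the number of failures at level 0 before she first exerts positive effort.

A *policy* assigns an effort level to each belief. It is a *finite cutoff rule* if that level depends only on the signs (positive, zero, or negative) of finitely many affine functions of $p$.

For $K=1$ this is the model of Deimen and Wirtz, with states $0,1,\infty$ in place of their $\alpha,\omega,\beta$. Proposition 1 of their 2020 paper states that it is optimal to work exactly when

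$$p_1\ge\frac{c_1}{1-\delta\varepsilon-\delta c_1}\left[\frac{1-\delta}{1-\varepsilon}+p_0\,\frac{\delta(2-\delta-\delta\varepsilon)}{1-\delta}\right].$$

Along any line of beliefs, this rule changes its prescription at most once.

**Discussion of the assumptions.** Deimen and Wirtz expect results like theirs whenever the return to effort is non-monotone in ability. Our model has this feature, since effort is useless in states $0$ and $\infty$. Our results thus show that their expectation does not carry over beyond binary effort.

Bad luck is essential. If $\varepsilon=0$, each effort choice either splits the support of the belief or teaches nothing. Finitely many plans then suffice, and dynamic programming over intervals of states finds the best one in polynomial time.

## 3 Illustrative example

Let $K=2$ and call the levels $L$, $M$, and $H$.

**Lemma 1** *Let $\delta=0.5$, $\varepsilon=0.1$, $c_M=0.2$, and $c_H=0.7$. Consider the beliefs*

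$$(p_0,p_1,p_2,p_\infty)=\tfrac1{54}\,(15,\;10,\;29-y,\;y).$$

*The unique optimal effort is $L$ for $y=1,\,0.1,\,0.01,\dots$, and it is $M$ for $y=0.2,\,0.02,\,0.002,\dots$*

As $y$ falls, confidence stays fixed and the control belief rises. The student rests if the probability that nothing helps is about 1.9%. She works at about 0.37%, rests again at about 0.19%, works again at about 0.037%, and so on.

The intuition is as follows. At $y=0$ she is indifferent between opening with $L$ and opening with $M$. After a failure at either, she moves to $H$ for good. When $y>0$, a long run of failures at $H$ eventually makes her step down, and the value of this option breaks the tie.

Dividing $y$ by ten postpones the descent by one period. Since she can step down only at integer dates, the value of the option has a component that is periodic in $\log y$. The two openings leave different posteriors, so their periodic components differ, and each opening wins during part of every cycle.

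## 4 The limits of cutoff rules

### 4.1 The option to step down

Let $K=2$. Write the weights as $(x,y)$, where $x=(x_0,x_1,x_2)$ and $y$ is the weight of state $\infty$. Define

$$b=c_H-c_M,\qquad r=q-c_H,\qquad \lambda=\frac{1-\delta\varepsilon}{1-\delta}=1+\frac{\delta q}{1-\delta}.$$

Failures act on $x$ through the commuting maps

$$T_Lx=(\varepsilon x_0,x_1,x_2),\qquad T_Mx=(\varepsilon x_0,\varepsilon x_1,x_2),\qquad T_Hx=\varepsilon x.$$

After a success at $M$, the student may still want to test $L$. The gain from one such test and the total gain from testing are, respectively,

$$E(x)=\lambda c_Mx_0-(r+b)x_1,\qquad W(x)=\sum_{i\ge0}\delta^iE(T_L^ix)^+.$$

Both depend only on $(x_0,x_1)$. Define the net losses from a trial of $L$ and of $M$ by

$$s_L(x)=r(x_1+x_2)-\lambda c_Hx_0,\qquad s_M(x)=(r+c_M)x_2-\lambda b(x_0+x_1)-\delta qW(x).$$

Let $\Phi(x,y)$ be the optimal payoff minus the payoff from playing $H$ forever. The Appendix shows that

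$$\Phi(x,y)=\max_{k\in\{L,M,H\}}\big\{g_k(x,y)+\delta\,\Phi(T_kx,y)\big\},\tag{1}$$

where $g_L=c_Hy-s_L(x)$, $g_M=by-s_M(x)$, and $g_H=\delta q\,\Phi(x,0)$.

Let $R$ be the set of $x\ge0$ at which $s_L$ and $s_M$ are nonnegative, and let $R^\circ$ be the set where both are positive. A *word* is an infinite sequence of letters $L,M,H$. It lists the efforts that the student exerts while she keeps failing.

**Lemma 2**

1. *The set $R$ is closed under $T_L,T_M,T_H$, and $\Phi(x,0)=0$ on $R$. For $x\in R$, $\Phi(x,y)$ is the maximum over words $(k_t)$ of the value $\sum_t\delta^tg_{k_t}(x^t,y)$, where $x^0=x$ and $x^{t+1}=T_{k_t}x^t$.*
2. *If $0\le c_Hy<(1-\delta)\min\{s_L(x),s_M(x)\}$, then $H$ is uniquely optimal and $\Phi(x,y)=\delta\varepsilon\,\Phi(x,y/\varepsilon)$.*

For $x\in R^\circ$ and $y>0$, set

$$\Psi(x,y)=\lim_{n\to\infty}(\delta\varepsilon)^{-n}\,\Phi(x,\varepsilon^ny).\tag{2}$$

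The sequence is nondecreasing, because $H$ is always available in (1). By Lemma 2 it is constant from some $n$ on, and this $n$ can be chosen locally uniformly in $x$, $y$, and the parameters. Hence $\Psi$ is continuous in all of them. It equals $\Phi$ for small $y$ and satisfies $\Psi(x,\varepsilon y)=\delta\varepsilon\,\Psi(x,y)$.

### 4.2 Three effort levels

We look for beliefs at which the option to step down decides the opening. The definitions give

$$g_L-g_M=c_M(x_2+y)+\lambda c_Mx_0-(r+\lambda b)x_1-\delta qW(x).\tag{3}$$

At $y=0$ this difference vanishes on the curve

$$x(u)=(u,1,\xi(u)),\qquad c_M\,\xi(u)=r+\lambda b-\lambda c_Mu+\delta qW(u,1).$$

It remains zero when weight moves from state 2 to state $\infty$.

**Lemma 3** *On $u\ge 0$, the functions $s(u)=s_L(x(u))=s_M(x(u))$ and $\sigma(u)=s_M(T_Lx(u))$ are continuous and strictly decreasing. Their respective roots $u_0$ and $u_1$ satisfy $0<u_0<u_1$. On $[u_0,u_1]$ we have $\xi(u)>0$ and $T_Mx(u)\in R^\circ$. On $[u_0,u_1)$ we also have $T_Lx(u)\in R^\circ$.*

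For $u\in[u_0,u_1)$ we can therefore compare the two openings through

$$d(u,y)=\Psi(T_Lx(u),y)-\Psi(T_Mx(u),y).$$

**Lemma 4**

1. *$d(u_0,y)\le0$ for all $y>0$.*
2. *If $u$ is close enough to $u_1$, then $d(u,y)>0$ for all $y>0$.*
3. *If $\delta,\varepsilon,c_M,c_H$ are algebraically independent over $\mathbb Q$, there is no $u\in[u_0,u_1)$ at which $d(u,\cdot)$ vanishes identically.*

By part 2, the option can give $L$ an advantage that is positive but of smaller order than $y$. Finitely many linear inequalities cannot track such an advantage.

**Proposition 1** *Let $K=2$. For all admissible parameters, no finite cutoff rule prescribes an optimal effort at every full-support belief.*

For $K>2$, beliefs that exclude states $3,\dots,K$ reproduce the three-level problem. Thus no finite cutoff rule is optimal at all beliefs for any $K\ge2$.

Lemma 4 also shows that the advantage passes from $M$ to $L$ along the curve. By part 3, it generically cannot pass at all values of $y$ simultaneously. Somewhere in between, $d(u,\cdot)$ takes both signs, and the scaling property repeats them indefinitely.

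**Proposition 2** *Let $K=2$. There is an open set of full Lebesgue measure in the admissible parameters on which the following holds. There are $p_0,p_1,p_2>0$ summing to one, and $y_L,y_M>0$, such that at the belief $(p_0,p_1,p_2-y,y)$ and for all large $n$:*

1. *if $y=\varepsilon^ny_L$, the unique optimal effort is $L$, followed by $H$ after a failure;*
2. *if $y=\varepsilon^ny_M$, the unique optimal effort is $M$.*

*Hence procrastination alternates infinitely often between one and zero as the control belief rises with confidence held fixed.*

A polynomial changes sign only finitely often on a line. For these parameters, no finite list of polynomial inequalities describes an optimal policy either.

### 4.3 Many effort levels

Let $K=3n$. For $i=1,\dots,n$, *block $i$* consists of periods $2i-2$ and $2i-1$. Within block $i$ we write $L,M,H$ for the levels $3i-3,\,3i-2,\,3i-1$.

For $\chi\in\{0,1\}^n$, define the plan $\pi_\chi$ as follows. While she keeps failing, the student plays $ML$ in block $i$ if $\chi_i=0$ and $LH$ if $\chi_i=1$. She plays $K$ from period $2n$ on. After her first success she keeps her current effort forever.

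The pivotal plans of Deimen and Wirtz use the same two efforts in opposite orders. They reach the same posterior, so their continuations cancel. The patterns $ML$ and $LH$ reach different posteriors, so the choice in one block affects the comparison in every later block.

**Proposition 3** *Fix $\delta,\varepsilon\in(0,1)$. For any positive integers $a_1,\dots,a_n$, there are admissible costs for $K=3n$, positive weights $w_1,\dots,w_K,w_\infty$, and $\eta>0$ with the following property. For each integer $\tau\in[0,\sum_ia_i]$, if $w_0=1+2\tau\eta$, then every optimal plan agrees in the first $2n$ periods with some $\pi_\chi$ such that*

$$\chi\in\operatorname*{arg\,min}_{\chi'\in\{0,1\}^n}\Big|\sum_ia_i\chi'_i-\tau\Big|.$$

*For fixed rational $\delta$ and $\varepsilon$, the costs and weights are rational and can be computed in polynomial time.*

**Corollary 1** *Fix $\delta,\varepsilon\in(0,1)$.*

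1. *With $3n+1$ levels, there are costs and a belief conditional on $\theta\neq0$ such that procrastination alternates at least $2^n-1$ times between zero and one as confidence rises.*
2. *If $\delta$ and $\varepsilon$ are rational, it is NP-hard to decide whether positive effort is optimal in the first period, given rational costs and a full-support rational belief written in binary. This holds even when the optimal first effort is unique.*

Part 1 needs no assumption from complexity theory. By part 2, unless P = NP, no index or cutoff rule that can be evaluated in polynomial time is optimal for all numbers of effort levels.

## 5 Conclusion

The linear cutoff of Deimen and Wirtz depends on effort being binary. With a third level, finitely many linear cutoffs never suffice. For almost all parameters, a stronger control belief can also increase procrastination, and it does so infinitely often along one line of beliefs. With arbitrarily many levels, exact optimization is NP-hard.

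These are limits on exact characterizations. The payoff at stake in the reversals of Proposition 2 shrinks geometrically, and Proposition 3 uses exponentially small payoff differences. Simple rules may therefore still be nearly optimal. We leave open how much they must lose.

## A Appendix

**Preliminaries for $K=2$.** We first derive (1), measuring all payoffs relative to playing $H$ forever.

One period of $L$ gains $c_H$ in states $0$ and $\infty$ and loses $r$ in states 1 and 2. A success has weight $qx_0$, reveals state 0, and is worth $c_H/(1-\delta)$ from the next period on. This gives $g_L$.

One period of $M$ gains $b$ in states $0,1,\infty$ and loses $r+c_M$ in state 2. A success leaves the weights $q(x_0,x_1,0,0)$, at which $H$ has the same outcomes as $M$ and costs more. Playing $M$ forever then gains $qb(x_0+x_1)/(1-\delta)$. The further gain from using $L$ is $qW(x)$, because $W$ solves the Bellman equation $W(x)=\max\{\delta W(x),E(x)+\delta W(T_Lx)\}$. This gives $g_M$.

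A success at $H$ leaves $(qx,0)$, which gives $g_H$.

Every plan gains a nonnegative amount in state 0, and between $0$ and $c_H/(1-\delta)$ in state $\infty$. So $\Phi$ is nondecreasing in $x_0$, and

$$0\le\Phi(x,0)\le\Phi(x,y)\le\Phi(x,0)+\frac{c_Hy}{1-\delta}.\tag{4}$$

Moreover, $\Phi$ is convex and homogeneous of degree one in the weights, and jointly continuous in weights and parameters.

Put $\Delta(x)=W(x)-W(T_Lx)$. Since $W(x)=E(x)^++\delta W(T_Lx)$, we have $0\le\Delta(x)\le E(x)^+$. Substitution gives

$$\begin{aligned}
s_L(T_Lx)&=s_L(x)+q\lambda c_Hx_0,& s_M(T_Lx)&=s_M(x)+q\lambda bx_0+\delta q\Delta(x),\\
s_L(T_Mx)&=\varepsilon s_L(x)+qrx_2,& s_M(T_Mx)&=\varepsilon s_M(x)+q(r+c_M)x_2.
\end{aligned}\tag{5}$$

We also use the equivalent form

$$s_L(T_Mx)=s_L(x)+q(\lambda c_Hx_0-rx_1).\tag{6}$$

**Proof of Lemma 1.** We use part 1 of Lemma 2, which is proved independently below. Here $r=0.2$, $b=0.5$, and $\lambda=1.9$. Let $x=(15,10,29-y)$ with $0<y\le1$. Then $E(x)<0$, so $W$ vanishes at $x$ and after any sequence of failures. By (3), $g_L=g_M$.

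By (4), the term for $H$ in (1) is at most $\Phi(x,0)/2+0.7y$. Since $\Phi(x,y)\ge\Phi(x,0)\ge-s_L(x)>12$, effort $H$ is not optimal.

It remains to compare $\Phi(z,y)$ and $\Phi(z',y)$, where $z=T_Lx=(1.5,10,29-y)$ and $z'=T_Mx=(1.5,1,29-y)$. Both lie in $R$, since

$$s_L(z)=5.805-0.2y,\quad s_M(z)=0.675-0.4y,\quad s_L(z')=4.005-0.2y,\quad s_M(z')=9.225-0.4y.$$

Let $\varphi(Y,s)=\max_{h\in\mathbb Z}2^{-h}(Y-10^{-h}s)$, so that $\varphi(10^{-n}Y,s)=20^{-n}\varphi(Y,s)$. Number the letters of a word other than $H$ by $i=0,1,\dots$. Letter $i$ contributes at most $2^{-i}\varphi(0.7y,s_L)$ if it is $L$, and at most $2^{-i}\varphi(0.5y,s_M)$ if it is $M$. Here the losses are evaluated after applying only the earlier letters other than $H$.

*Case $y=10\cdot10^{-n}$ with $n\ge1$.* From $z$, the word $H^nMHL^\infty$ is worth at least

$$20^{-n}\big(5-0.675+\tfrac14\cdot12.821\big)>7.5\cdot20^{-n}.$$

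From $z'$, both losses stay above $3.8$ under $T_L$ and $T_M$, by (5). Hence $\Phi(z',y)\le2\varphi(7,3.8)\,20^{-n}=6.62\cdot20^{-n}$. So $L$ is uniquely optimal.

*Case $y=2\cdot10^{-n}$ with $n\ge1$.* From $z'$, the word $H^{n+1}L^\infty$ is worth at least $0.905\cdot20^{-n}$. From $z$, (5) gives $s_L\ge5.76$ throughout, $s_M\ge0.595$ at the first $M$, and $s_M\ge10$ at every later $M$. The corresponding bounds are

$$\varphi(1.4,5.76)=0.412,\qquad\varphi(1,0.595)<0.471,\qquad\varphi(1,10)=0.225.$$

At most one letter has a bound above $0.412$. Hence $\Phi(z,y)\le(0.471+0.412)\,20^{-n}<0.905\cdot20^{-n}$. So $M$ is uniquely optimal. □

**Proof of Lemma 2.** Closure follows from (5) and homogeneity. Let $m$ be the supremum of $\Phi(x,0)$ over $R\cap[0,1]^3$. On this set, with $y=0$, each of the three terms in (1) is at most $\delta m$. So $m=0$, and $g_H=0$ on $R$. Iterating (1) gives the representation by words.

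Under the hypothesis of part 2, (4) bounds the term for $k\in\{L,M\}$ in (1) by $c_Hy/(1-\delta)-s_k(x)<0$. The term for $H$ is $\delta\Phi(\varepsilon x,y)=\delta\varepsilon\Phi(x,y/\varepsilon)\ge0$. □

**Proof of Lemma 3.** The function $W(u,1)$ is nondecreasing with Lipschitz constant $c_M/(1-\delta)$. Since $\lambda-\delta q/(1-\delta)=1$, the function $\xi$ decreases at rate at least one. So $s$ and $\sigma$ are continuous and decrease strictly to $-\infty$.

We have $s(0)>0$, and (5) gives $\sigma(u)\ge s(u)+q\lambda bu$. Hence $0<u_0<u_1$. The definition of $s_M$ shows that $\sigma(u)\ge0$ forces $\xi(u)>0$.

Next, $\lambda c_Mu_1>r$. Otherwise $W$ would vanish at $x(u_1)$ and $T_Lx(u_1)$, so that $c_M\xi(u_1)\ge\lambda b$. This would give the contradiction

$$\sigma(u_1)=(r+c_M)\xi(u_1)-\lambda b(\varepsilon u_1+1)\ge\lambda b\,(r/c_M-\varepsilon u_1)>0.$$

At $x=x(u_1)$ it follows that $\lambda c_Mu_1-r>E(x)^+\ge\Delta(x)$. From $\sigma(u_1)=0$ and (5) we get $s_L(x)=s_M(x)=-q\lambda bu_1-\delta q\Delta(x)$. Then (6) yields

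$$s_L(T_Mx)=q\big(\lambda c_Mu_1-r-\delta\Delta(x)\big)>0.$$

The function $s_L(T_Mx(u))=r(\varepsilon+\xi(u))-\varepsilon\lambda c_Hu$ is decreasing, so it is positive on $[u_0,u_1]$. On the curve we also have

$$s_M(T_Mx)=s_L(T_Mx)+qc_M\xi,\qquad s_L(T_Lx)=s_L(T_Mx)+qr.$$

Together with $\sigma>0$ on $[u_0,u_1)$, this proves the remaining claims. □

**Proof of Lemma 4.**

**Part 1.** Fix $y>0$ and let $\mathcal C=\{\varepsilon^hT_L^nx(u_0):h,n\ge0\}$. Both losses vanish at $x(u_0)$. By (5), every $z\in\mathcal C$ therefore satisfies

$$s_M(z)/b\ \ge\ s_L(z)/c_H\ \ge\ 0.\tag{7}$$

Put $z'=(z_0,\varepsilon z_1,z_2)$ and $m=\sup_{z\in\mathcal C}(\Phi(z,y)-\Phi(z',y))^+$, which is finite.

Suppose $k\in\{L,H\}$ is optimal at $(z,y)$. Then $g_k(z,y)\le g_k(z',y)$, $T_kz\in\mathcal C$, and $(T_kz)'=T_kz'$. So $\Phi(z,y)-\Phi(z',y)\le\delta m$.

Suppose instead that $M$ is optimal, and note that $T_Mz=T_Lz'$. If $g_M(z,y)\ge0$, then (7) and $b<c_H$ give $g_M(z,y)\le g_L(z,y)\le g_L(z',y)$. Playing $L$ at $z'$ shows that $\Phi(z,y)\le\Phi(z',y)$. If $g_M(z,y)<0$, then $\Phi(z,y)\le\Phi(T_Lz',y)\le\Phi(z',y)$ by monotonicity in $x_0$.

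Thus $m\le\delta m$, so $m=0$. Take $z=T_Lx(u_0)$, for which $z'=T_Mx(u_0)$, and apply (2).

**Part 2.** By Lemma 3, $\Psi(T_Mx(u),y)$ is bounded on $[u_0,u_1]\times[\varepsilon,1]$. For every $n$, (1) and (2) give

$$\Psi(T_Lx(u),y)\ge(\delta\varepsilon)^{-n}\big(b\varepsilon^ny-\sigma(u)\big).$$

The right side tends to $\delta^{-n}by$ as $u\to u_1$. Since $n$ is arbitrary, $d(u,y)\to\infty$ uniformly in $y\in[\varepsilon,1]$. Scaling extends positivity to all $y>0$.

**Part 3.** Put $\omega=\delta\varepsilon$. The numbers $\delta,\omega,r,b$ are also algebraically independent. Suppose $d(u,\cdot)\equiv0$, and let $z=T_Lx(u)$ and $z'=T_Mx(u)$. On some interval $(0,\bar y)$, the functions $\Phi(z,\cdot)$ and $\Phi(z',\cdot)$ equal one convex function $f$. Call a word *common* if, for some $y\in(0,\bar y)$, it is optimal from both $(z,y)$ and $(z',y)$.

*Step 1: for $y>0$, an optimal word has only finitely many letters other than $L$.* Otherwise the weights of states 0 and 1 tend to zero along the word. The weight of state 2 also tends to zero, unless $H$ is eventually never played. In either case, the total weight of the states in which the rest of the word can succeed tends to zero. At a late letter other than $L$, the continuation payoff is then at most $o(1)-c_My<0$. Playing $L$ forever is better.

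*Step 2: where $f$ is differentiable, optimal words are common.* The value of a word $k$ is affine in $y$, with slope $\sum_t\delta^t(c_H-c_{k_t})$. Let $k$ and $k'$ be optimal from $z$ and $z'$ at a point of differentiability. Both have slope $f'(y)$, so $\sum_t\delta^t(c_{k_t}-c_{k'_t})=0$. The sum is finite by Step 1, and algebraic independence gives $k=k'$.

*Step 3: an equation for common words.* Let $m$ be the number of integers $i\ge0$ with $\lambda c_Mu\varepsilon^i>r+b$, and put $v=\lambda c_Mu\,\omega^m$. Consider a date $t=n+j$ that is preceded by $n$ letters $L$ and $j$ other letters. The weights of states 0 and 1 are then $\varepsilon^j(\varepsilon^{n+1}u,1)$ starting from $z$, and $\varepsilon^{j+1}(\varepsilon^nu,1)$ starting from $z'$.

Take the value of the word from $z$ minus its value from $z'$, and divide by $q$. A letter $H$ at date $t$ contributes zero, and a letter $L$ contributes $-r\delta^n\omega^j$. A letter $M$ contributes

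$$\delta^n\omega^j\big[\lambda b+\delta W(\varepsilon^{n+1}u,1)-\omega W(\varepsilon^nu,1)\big]
=\delta^n\omega^j\big[\lambda b+(r+b)P_{m-n}\big]-v\,\omega^j\,\mathbf 1\{n<m\},$$

where $P_\ell=\omega\sum_{i=0}^{\ell-1}\delta^i-\sum_{i=1}^{\ell-1}\delta^i$ for $\ell\ge1$, and $P_\ell=0$ otherwise. Summing over dates, a common word $k$ satisfies

$$rA_k+bB_k=vQ_k,\tag{8}$$

with $A_k,B_k\in\mathbb Q(\delta,\omega)$. Here $Q_k\in\mathbb Q[\omega]$ is the sum of $\omega^j$ over the letters $M$ with $n<m$. If $k$ has $J$ letters other than $L$, its final run of $L$'s gives

$$A_k=-\frac{\omega^J}{1-\delta}+\text{a polynomial in }\delta,\omega.\tag{9}$$

So $A_k\ne0$, and algebraic independence and (8) imply $Q_k\ne0$. Thus every common word contains an $M$ with $n<m$. Starting from $z'$, this $M$ is played at weights where $E>0$.

*Step 4: common words differ only in their number of initial $H$'s.* Let $k$ and $\tilde k$ be common. Adding an initial $H$ multiplies $A$, $B$, and $Q$ by $\omega$, which preserves (8). Pad one of the words in this way so that both have the same $J$.

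Eliminating $v$ from (8) and using algebraic independence, we obtain the identities of rational functions

$$Q_{\tilde k}A_k=Q_kA_{\tilde k},\qquad Q_{\tilde k}B_k=Q_kB_{\tilde k}.$$

Multiply the first by $1-\delta$ and set $\delta=1$. By (9), $Q_k=Q_{\tilde k}$. Hence $A_k=A_{\tilde k}$ and $B_k=B_{\tilde k}$.

Now substitute $\omega=\delta\varepsilon$ and expand $rA+bB$ in powers of $\delta$. The contribution of date $t$ depends only on the letters up to $t$. Up to higher powers of $\delta$, it equals $\delta^t\varepsilon^j$ times $-r$, $b$, or $0$, according as the letter is $L$, $M$, or $H$. If the padded words first differed at date $t$, their coefficients of $\delta^t$ would differ. So the padded words coincide.

*Step 5: contradiction.* By Step 4, all common words have the form $H^Nk^*$ for one word $k^*$ that does not begin with $H$. By (8), $H^Nk^*$ has the same value from $z$ and from $z'$ for every $N\ge0$. This value is

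$$\ell_N(y)=\delta^N(\beta y-\varepsilon^N\gamma),$$

with $\beta,\gamma>0$ because $z\in R^\circ$ and the first letter of $k^*$ is not $H$. Step 2 and continuity give $f=\sup_N\ell_N$ on $(0,\bar y)$.

We have $\ell_{N+1}(y)\ge\ell_N(y)$ exactly when $y\le\lambda\varepsilon^N\gamma/\beta$. Take $N$ large and $y=\lambda\varepsilon^N\gamma/\beta$. Then $H^Nk^*$ and $H^{N+1}k^*$ are both optimal, from $z$ as well as from $z'$.

Suppose $k^*$ contains an $H$, say $k^*=k^1Hk^2$ with $k^1$ finite and nonempty. The optimal prefixes $H^Nk^1H$ and $H^{N+1}k^1$ reach the same weights at the same date. So $H^{N+1}k^1k^2$ is also common. By Step 4, $k^1k^2=k^1Hk^2$. This forces $k^2=H^\infty$, contrary to Step 1.

Hence $k^*$ contains no $H$. Starting from $z'$, a common word plays $M$ at some weights with $E>0$, by Step 3. The map $T_M$ preserves the sign of $E$, and the word ends in $L$'s. So it plays $ML$ at some weights $\zeta$ with $E(\zeta)>0$.

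Replace this $ML$ by $LM$, which leaves all later weights unchanged. This is the interchange that Deimen and Wirtz use to show that effort stays constant after a success. By (3), (5), and (6), the gain at that date is

$$(1-\delta)(g_L-g_M)(\zeta,y)+\delta q\big(\lambda c_M\zeta_0-r\zeta_1-\delta\Delta(\zeta)\big)
=(1-\delta)\big(E(\zeta)+c_M(\zeta_2+y)\big)>0.$$

The equality uses $(1-\delta)(\lambda-1)=\delta q$ and $(1-\delta)W(\zeta)+\delta\Delta(\zeta)=E(\zeta)$. This contradicts optimality. □

**Proof of Proposition 1.** Fix $u\in(u_0,u_1)$ and $\mu\ge0$. For small $y>0$, consider the full-support weights

$$w(y,\mu)=\big(u,\;1,\;\xi(u)-(1+\mu)y,\;y\big).$$

As $y\to0$, the term for $H$ in (1) tends to $\delta\Phi(x(u),0)$, while the maximum tends to $\Phi(x(u),0)\ge-s(u)>0$. So $H$ is not optimal for small $y$.

Write $y=\varepsilon^ny_*$ with $y_*\in[\varepsilon,1]$. By (2), (3), Lemma 3, and the continuity of $\Psi$, the advantage of $L$ over $M$ is

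$$-\mu c_M\varepsilon^ny_*+\delta(\delta\varepsilon)^n\big(d(u,y_*)+o(1)\big)\tag{10}$$

as $n\to\infty$, uniformly in $y_*$.

Choose $u$ as in part 2 of Lemma 4. By (10), for $\mu=0$ the unique optimal effort is $L$ at all small $y$. For each fixed $\mu>0$, it is $M$ at all small $y$.

Suppose a finite cutoff rule is optimal at every full-support belief. At $w(y,\mu)$, each of its affine functions has the sign of an expression $\alpha_0+y(\alpha_1+\alpha_2\mu)$. Hence there is $y_0>0$ such that, for every $\mu\in[0,1]$, the prescription does not depend on $y\in(0,y_0)$. The rule must then prescribe $M$ for all $\mu\in(0,1]$ and $y\in(0,y_0)$. Letting $\mu\to0$, continuity shows that $M$ is optimal at $w(y,0)$ for all these $y$. This is a contradiction. □

**Proof of Proposition 2.** Let $\mathcal G$ be the set of admissible parameters for which there are $u>0$ and $y_L,y_M>0$ with

$$s(u)<0<\sigma(u),\qquad d(u,y_M)<0<d(u,y_L).$$

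This set is open by continuity.

Suppose the parameters are algebraically independent. The sets $\{u:d(u,\cdot)\le0\}$ and $\{u:d(u,\cdot)\ge0\}$ are relatively closed in $[u_0,u_1)$. By Lemma 4 they are nonempty and disjoint. The interval is connected, so some $u$ lies in neither set, and this $u$ differs from $u_0$. Thus $\mathcal G$ contains all algebraically independent admissible parameters, and so it has full measure.

For parameters in $\mathcal G$, scaling lets us take $y_L,y_M\in[\varepsilon,1]$. Formula (10) with $\mu=0$ gives the stated first efforts. Lemma 3 and part 2 of Lemma 2 give $H$ after a failure. The total weight of $w(y,0)$ does not depend on $y$, so normalizing yields beliefs of the stated form. □

**Proof of Proposition 3.** We choose small costs so that the payoff separates into three scales. The first scale makes the student climb one block of levels every two periods. The second leaves only the plans $\pi_\chi$. The third ranks these by $-(a\cdot\chi-\tau)^2$.

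For $i=1,\dots,n$, define

$$\rho_{3i-2}=\varepsilon^{2i-2},\qquad\rho_{3i-1}=\varepsilon^{2i-1},\qquad\rho_{3i}=\tfrac{1+\varepsilon}2\,\varepsilon^{2i-1},$$

$$b_{3i-1}=\frac{2\varepsilon a_i}\lambda,\qquad b_{3i-2}=\frac{a_i(\delta\varepsilon)^{2-2i}/\lambda+\delta\varepsilon\, b_{3i-1}}{1-\delta\varepsilon},\qquad b_{3i}=1,$$

$$e_{3i-2}=\tfrac12\big(1+\tfrac1\lambda\big)b_{3i-2},\qquad e_{3i-1}=b_{3i-1}+\tfrac q2\,b_{3i-2},\qquad e_{3i}=0.$$

The sequence $\rho_j$ is decreasing. Put $\hat c_k=\sum_{j\le k}b_j$. With numbers $f_j$ and $\mu,\nu\in(0,1)$ to be chosen, let $\eta=\mu\nu$ and

$$c_k=\eta\hat c_k,\qquad w_0=1+2\tau\eta,\qquad w_j=\frac\eta q\big(\lambda b_j\rho_j+\nu e_j+\eta f_j\big),\qquad w_\infty=\nu.$$

Here and below, $j$ ranges over $1,\dots,K$. For a given plan, let

$$N_{\theta j}=\mathbb E_\theta\sum_t\delta^t\mathbf 1\{k_t\ge j\},\qquad C_\theta=\sum_jb_jN_{\theta j}.$$

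Substitution gives the exact identity

$$\frac1\eta\Big(U-\frac{qw_0}{1-\delta}\Big)=G_0+\nu(G_1+\mu G_2)+\mu\nu^2G_3,\tag{11}$$

where

$$G_0=\sum_jb_j(\lambda\rho_jN_{jj}-N_{0j}),\qquad G_1=\sum_j(e_jN_{jj}-b_jN_{\infty j}),$$

$$G_2=\sum_jf_jN_{jj}-2\tau C_0-\frac\lambda q\sum_jb_j\rho_jC_j,\qquad G_3=-\frac1q\sum_j(e_j+\mu f_j)C_j.$$

Write $\vartheta=\delta\varepsilon q$. Two plans *agree for $h$ periods* if they coincide at all histories of length less than $h$.

**Part 1: the maximizers of $G_0$.** Let $I_j(t)$ be $\rho_j$ times the likelihood ratio of the history before $t$, in state $j$ relative to state 0. The $j$-th term of $G_0$ equals

$$b_j\,\mathbb E_0\sum_t\delta^t\,\mathbf 1\{k_t\ge j\}\big(\lambda I_j(t)-1\big).$$

In state 0, an effort of at least $j$ leaves $I_j$ unchanged. A lower effort sends $I_j$ to $I_j/\varepsilon$ with probability $\varepsilon$, and to zero otherwise.

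Let $V(0)=0$, and for $I>0$ let $V(I)=\max_{m\ge0}\delta^m(\lambda I-\varepsilon^m)/(1-\delta)$. The term with index $m$ exceeds the next one by $\delta^m\lambda(I-\varepsilon^m)$. It follows that:

- for $I\ge1$, we have $V(I)=\lambda I-1+\delta V(I)$, and $V(I)-\delta\varepsilon V(I/\varepsilon)=\lambda(I-1)$;
- for $I\le1$, we have $V(I)=\delta\varepsilon V(I/\varepsilon)$, and $V(I)-[\lambda I-1+\delta V(I)]\ge(1-\delta)\lambda(1-I)$.

Call an effort *obedient* if, for every $j$, it is at least $j$ when $I_j>1$ and below $j$ when $I_j<1$. Let $\Pi_0$ be the set of plans that are obedient at every history.

After an obedient past, an obedient effort exists. To see this, it suffices to show that $I_j<1$ implies $I_{j'}<1$ for $j'>j$. If $I_j=0$, then $I_{j'}=0$. If $0<I_j<1$, all earlier efforts were below $j$ and failed, so $I_{j'}=\rho_{j'}\varepsilon^{-t}<I_j$. Thus a plan that is obedient for $h$ periods agrees for $h$ periods with a member of $\Pi_0$.

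Since $0\le V(I)\le\lambda I/(1-\delta)$ and $\mathbb E_0I_j(t)=\rho_j$, the two displayed relations telescope. They show that $G_0\le\sum_jb_jV(\rho_j)$, with equality on $\Pi_0$. Every attainable value $I_j\ne1$ satisfies $|I_j-1|\ge q/2$, and every history of length $t$ has probability at least $(\varepsilon q)^t$ in state 0. With $\gamma_0=(1-\delta)\lambda q\min_jb_j/2$, we obtain:

> (S0) $G_0$ attains its maximum at every plan in $\Pi_0$. A plan that falls short by less than $\gamma_0\vartheta^h$ agrees for $h$ periods with a plan in $\Pi_0$.

**Part 2: the maximizers of $G_1$ on $\Pi_0$.** Follow an obedient plan along the history of failures. The index $I_{3i}$ is below one through period $2i-1$ and above one afterwards. So in block $i$ the student uses only that block's levels $L,M,H$, and from period $2n$ on she plays $K$.

In the first period of block $i$, $I_{3i-2}=1$ and $I_{3i-1}=\varepsilon$. In the second period $I_{3i-1}=1$, and $I_{3i-2}$ equals $1/\varepsilon$ after $L$ and $1$ after $M$. The obedient patterns are therefore exactly $LM$, $LH$, $ML$, $MM$, and $MH$. Keeping the effort unchanged after a success is obedient. In particular, every $\pi_\chi$ lies in $\Pi_0$.

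For $\pi\in\Pi_0$, let $\hat\pi$ follow $\pi$ until the first success and then keep its effort forever. In state $j$, successes occur only at levels of at least $j$. Hence

$$G_1(\pi)=G_1(\hat\pi)-\sum_je_j\,\mathbb E_j\sum_t\delta^t\,\mathbf 1\{k_t<j\text{ and a success occurred before }t\}.\tag{12}$$

Suppose that, along some history, $\pi$ first departs from $\hat\pi$ in period $t$, after a first success at level $k$. The departure is downward, because $I_j=0$ for all $j>k$. So $k>0$. Also $k$ is not a multiple of three, since otherwise $I_k>1$. Thus $e_k>0$. The history has probability at least $(\varepsilon q)^t$ in state $k$, so the loss in (12) is at least $e_k\vartheta^t$.

We now compute $G_1(\hat\pi)$. Fix block $i$, and write $A=3i-2$ and $B=3i-1$. Up to additive constants and the factor $\delta^{2i-2}$:

- the term $j=A$ equals $b_A-e_A$ for $LM$ and $LH$, equals $\delta(b_A-\varepsilon e_A)$ for $ML$, and is zero for $MM$ and $MH$;
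- the term $j=B$ equals $\delta(e_B-b_B)$ if the second effort is $H$, and is zero otherwise;
- the term $j=3i$ is zero.

Put $\alpha_i=b_A-e_A>0$ and $\alpha_i'=\delta qb_A/2>0$. Our choices give $\delta(b_A-\varepsilon e_A)=\alpha_i+\alpha'_i$ and $\delta(e_B-b_B)=\alpha_i'$. The patterns therefore have the following values.

| $MM$ | $MH$ | $LM$ | $ML$ | $LH$ |
|---|---|---|---|---|
| $0$ | $\alpha_i'$ | $\alpha_i$ | $\alpha_i+\alpha_i'$ | $\alpha_i+\alpha_i'$ |

Let $\gamma_1$ be the smallest of the numbers $\alpha_i,\alpha'_i,e_{3i-2},e_{3i-1}$ over all $i$. We have shown:

> (S1) On $\Pi_0$, $G_1$ attains its maximum at every $\pi_\chi$. A plan in $\Pi_0$ that falls short by less than $\gamma_1\vartheta^h$ agrees for $h$ periods with some $\pi_\chi$.

**Part 3: the value of $G_2$ at $\pi_\chi$.** Charge the cost of all periods after the first success to the period in which that success occurs. Period $t$ of the failure path then contributes

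$$\delta^t\Pr\nolimits_\theta(\text{no success before }t)\;\hat c_{k_t}\times\begin{cases}\lambda&\text{if }k_t\ge\theta,\\1&\text{otherwise}\end{cases}$$

to $C_\theta$. In state 0, switching block $l$ from $ML$ to $LH$ lowers its contribution by

$$(\delta\varepsilon)^{2l-2}\lambda\big[(1-\delta\varepsilon)b_{3l-2}-\delta\varepsilon\, b_{3l-1}\big]=a_l.$$

Hence $C_0(\pi_\chi)=\text{const}-a\cdot\chi$.

Now take $\theta=3i-2$, $3i-1$, or $3i$. Each block $l\le i$ contributes a function of $\chi_l$ alone. The probability of failing through block $i$ is $\varepsilon$, $1-q\chi_i$, or $1$, respectively. Later periods contribute $\varepsilon^{-2i}$ times this probability times their contribution in state 0.

Products of two coordinates of $\chi$ therefore arise only in the states $3i-1$. For $i<l$, the coefficient of $\chi_i\chi_l$ in $\frac\lambda q\sum_jb_j\rho_jC_j$ is

$$\frac\lambda q\,b_{3i-1}\,\varepsilon^{2i-1}\cdot\varepsilon^{-2i}q\,a_l=2a_ia_l.$$

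Consequently, for some numbers $\kappa_0,\dots,\kappa_n$,

$$\frac\lambda q\sum_jb_j\rho_jC_j(\pi_\chi)=(a\cdot\chi)^2+\kappa_0+\sum_i\kappa_i\chi_i.$$

These numbers are found by evaluating the left side at zero and at the unit vectors. Set $f_{3i-1}=\kappa_i\delta^{1-2i}$ and all other $f_j=0$. Since $N_{3i-1,3i-1}(\pi_\chi)=\text{const}+\delta^{2i-1}\chi_i$, we obtain

$$G_2(\pi_\chi)=\text{const}-(a\cdot\chi-\tau)^2.\tag{13}$$

**Part 4: separating the scales.** If two plans agree for $h\ge0$ periods, each $N_{\theta j}$ differs between them by at most $\delta^h/(1-\delta)$. Summing absolute coefficients gives a number $D\ge1$ such that each of $G_1,G_2,G_3$ differs by at most $D\delta^h$, for all $\mu\le1$ and $\tau\in[0,\sum_i a_i]$. Choose, in this order:

1. $h_1\ge2n$ with $D\delta^{h_1}\le1/4$;
2. $\mu$ with $\mu(D+1)<\gamma_1\vartheta^{h_1}$;
3. $h_2\ge h_1$ with $2D\delta^{h_2}\le\mu/4$;
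4. $\nu$ with $\nu D\le1/4$ and $3\nu D<\gamma_0\vartheta^{h_2}$, and small enough that $c_K<q$ and all weights are positive.

None of these choices depends on $\tau$. For fixed rational $\delta$ and $\varepsilon$, the numbers $b_j,\rho_j,e_j,f_j,\gamma_0,\gamma_1,D$ are rationals computable in polynomial time. So $h_1$ and $h_2$ can be taken polynomially bounded, and $\mu$ and $\nu$ can be taken to be powers of $1/2$ with polynomially bounded exponents.

Let $\chi^*$ minimize $|a\cdot\chi-\tau|$, and write $\bar G_i=G_i-G_i(\pi_{\chi^*})$. Let $\pi$ be optimal. By (11),

$$\bar G_0(\pi)+\nu\big(\bar G_1+\mu\bar G_2\big)(\pi)+\mu\nu^2\bar G_3(\pi)\ge0.$$

This implies $\bar G_0(\pi)\ge-3\nu D$. Since $\bar G_0\le0$, it also implies $(\bar G_1+\mu\bar G_2)(\pi)\ge-\mu/4$. By (S0), $\pi$ agrees for $h_2$ periods with some $\pi'\in\Pi_0$, and then

$$\big(\bar G_1+\mu\bar G_2\big)(\pi')\ge-\mu/2.$$

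This in turn implies $\bar G_1(\pi')\ge-\mu(D+1)$. Since $\bar G_1\le0$ on $\Pi_0$, it also implies $\bar G_2(\pi')\ge-1/2$. By (S1), $\pi'$ agrees for $h_1$ periods with some $\pi_\chi$, and then $\bar G_2(\pi_\chi)\ge-3/4$.

By (13), $\bar G_2(\pi_\chi)$ is a nonpositive integer, so it is zero. Thus $\chi$ minimizes $|a\cdot\chi-\tau|$, and $\pi$ agrees with $\pi_\chi$ for $h_1\ge2n$ periods. □

**Proof of Corollary 1.** Under $\pi_\chi$, the first effort is level $1-\chi_1$ and procrastination equals $\chi_1$.

For part 1, take $a_i=2^{i-1}$. For $\tau=0,1,\dots,2^n-1$, the unique minimizer is the binary expansion of $\tau$. So procrastination equals $\tau\bmod2$. Raising $\tau$ raises $w_0$ and changes nothing else.

For part 2, we reduce from subset sum, which is NP-complete (Karp, 1972). Given positive integers $m_1,\dots,m_\ell$ and $S$, it asks whether some subset of the $m_i$ sums to $S$. Set $a_1=2S+1$, $a_{i+1}=2m_i$, and $\tau=2S$.

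If such a subset exists, the minimum of $|a\cdot\chi-\tau|$ is zero, and every minimizer has $\chi_1=0$. If none exists, every $\chi$ with $\chi_1=0$ has distance at least two, while $\chi=(1,0,\dots,0)$ has distance one. Then every minimizer has $\chi_1=1$. The optimal first effort is thus unique, and it is positive exactly when the subset exists. □

## References

Aghion, P., Bolton, P., Harris, C. and Jullien, B. (1991). Optimal learning by experimentation, *Review of Economic Studies* **58**(4): 621–654.

Badics, T. and Boros, E. (1998). Minimization of half-products, *Mathematics of Operations Research* **23**(3): 649–660.

Camargo, B. (2007). Good news and bad news in two-armed bandits, *Journal of Economic Theory* **135**(1): 558–566.

Deimen, I. and Wirtz, J. (2020). Control, cost, and confidence: Perseverance and procrastination in the face of failure, Discussion Paper 21/738, School of Economics, University of Bristol.

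Deimen, I. and Wirtz, J. (2022). Control, cost, and confidence: Perseverance and procrastination in the face of failure, *Games and Economic Behavior* **134**: 52–74.

Gittins, J. C. (1979). Bandit processes and dynamic allocation indices, *Journal of the Royal Statistical Society: Series B* **41**(2): 148–164.

Gretta, L. and Price, E. (2023). Sharp noisy binary search with monotonic probabilities, arXiv:2311.00840.

Hyafil, L. and Rivest, R. L. (1976). Constructing optimal binary decision trees is NP-complete, *Information Processing Letters* **5**(1): 15–17.

Karp, R. M. (1972). Reducibility among combinatorial problems, *Complexity of Computer Computations*, Plenum, pp. 85–103.

Karp, R. M. and Kleinberg, R. (2007). Noisy binary search and its applications, *Proceedings of the ACM-SIAM Symposium on Discrete Algorithms*, pp. 881–890.

Klein, N. and Rady, S. (2011). Negatively correlated bandits, *Review of Economic Studies* **78**(2): 693–732.

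Madani, O., Hanks, S. and Condon, A. (2003). On the undecidability of probabilistic planning and related stochastic optimization problems, *Artificial Intelligence* **147**(1–2): 5–34.

Papadimitriou, C. H. and Tsitsiklis, J. N. (1987). The complexity of Markov decision processes, *Mathematics of Operations Research* **12**(3): 441–450.

Rothschild, M. (1974). A two-armed bandit theory of market pricing, *Journal of Economic Theory* **9**(2): 185–202.

Sondik, E. J. (1978). The optimal control of partially observable Markov processes over the infinite horizon: Discounted costs, *Operations Research* **26**(2): 282–304.

Wu, N. (2026). Solving problems of unknown difficulty, arXiv:2604.00156.
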